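# A Kurtosis Threshold for Attaining the Oracle Variance in High-dimensional Regression When Only the Covariance Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimation of the signal level in a homoscedastic linear model with no sparsity and $p/n\to\gamma\in(0,\infty)$. Livne, Azriel and Goldberg constructed an oracle estimator from the true coefficients and the covariance of the covariates, and asked whether a feasible estimator can match it. We answer this question for estimators that know the mean and covariance of the covariates but not the rest of their law. We assume a bound on the variances of quadratic forms, which for independent coordinates is a bound $\eta>0$ on the excess kurtosis. The limiting minimax risk is found in closed form and is attained by an unbiased estimator. It exceeds the oracle variance exactly when $\eta$ passes an explicit, possibly infinite, threshold, and the ratio of the two is unbounded as $\gamma$ and $\eta$ grow. For $p=n$ and equal signal and noise levels, the threshold is about $0.194$. We also give a lower bound that allows $O(n)$ additional unlabeled observations.

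## 1 Introduction

In a regression with about as many covariates as observations, a dense coefficient vector cannot be estimated consistently. The variance that it explains, the signal level $\tau^2$, can still be estimated at the parametric rate when the covariance of the covariates is known. This matters in heritability studies, where the covariance can be obtained from a reference panel with no responses. Several estimators share this rate, so the choice between them depends on the constant in the variance.

Livne, Azriel and Goldberg (2021), henceforth LAG, reduce this constant by adding *zero-estimators*, statistics with mean zero, to a naive U-statistic. They identify the best correction among all centered sample moments of the covariates. It involves second moments only, but its coefficients depend on the unknown vector $\beta$. They show that estimating all the coefficients adds a variance term $8p^2\sigma_Y^4/n^3$, where $\sigma_Y^2$ is the variance of the response, and they propose two estimators that recover part of the gain. Their discussion leaves open whether the whole gain can be recovered, and what happens with a finite unlabeled sample.

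Other estimators for the dense model include the moment estimator of Dicker (2014), EigenPrism (Janson et al., 2017) and HEDE (Song et al., 2024). Livne et al. (2022) extend zero-estimators to a model-free setting. Dicker and Erdogdu (2016) obtain the limiting variance of the random-effects likelihood estimator for Gaussian covariates. Hu and Li (2022) treat independent non-Gaussian entries, under a condition on $\beta$ that makes the excess kurtosis of $\beta^TX$ vanish. The lower bounds that we know of (Verzelen and Gassiat, 2018; Kong and Valiant, 2018; Cai and Guo, 2020) use Gaussian covariates and concern rates. They cannot separate feasible estimators from the oracle.

This paper makes three contributions.

1. We prove a lower bound with an explicit kurtosis term. It holds for every estimator that knows the mean and covariance and observes $O(n)$ unlabeled covariate vectors.
2. We show that, without the additional unlabeled vectors, a combination of zero-estimators attains the bound. This gives the exact minimax constant, and a necessary and sufficient condition for matching the oracle.
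3. We show that the cost $8p^2\sigma_Y^4/n^3$ found by LAG is unavoidable for such estimators, including the constant 8, in the limit where first the kurtosis and then $p/n$ become large.

The restriction on what is known is essential. LAG allow the whole covariate law to be known, and our lower bound does not cover procedures that exploit all of it. It does cover their naive, plug-in and covariate-selection estimators, which use only two moments. It also covers their single zero-estimator method when its normalizing constant is given the value for independent columns. For rotation-invariant estimators, the bound holds even when the columns are independent.

Section 2 gives the setting and the oracle benchmark. Section 3 presents the lower bound and Section 4 the matching estimator. Section 5 treats the noise level, and Section 6 is a discussion. The proofs are in the Appendix.

## 2 The Oracle Benchmark

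### 2.1 Preliminaries

We observe i.i.d. pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, with

$$Y_i=\beta^TX_i+\epsilon_i,\qquad E(\epsilon_i\mid X_i)=0,\qquad E(\epsilon_i^2\mid X_i)=\sigma^2, \tag{1}$$

and $N\ge0$ further independent copies of $X$. The mean and covariance of $X$ are known, so we take $EX=0$ and $EXX^T=I$. Then $\tau^2=\|\beta\|^2$ and $\sigma_Y^2=\tau^2+\sigma^2$. Throughout,

$$p/n\to\gamma\in(0,\infty),\qquad N/n\to\nu\in[0,\infty).$$

Our only other assumption on the covariates is that, for a fixed $\eta>0$,

$$\operatorname{Var}(X^TMX)\le(2+\eta)\|M\|_F^2\quad\text{for every symmetric }M. \tag{2}$$

For independent coordinates, the left side equals $2\|M\|_F^2+\sum_j(EX_j^4-3)M_{jj}^2$. In that case (2) says that each coordinate has excess kurtosis at most $\eta$. The condition is invariant under rotations and does not require independence.

Fix $\tau_0^2,\sigma_0^2>0$. Let $\mathcal P$ be the set of laws of $(X,Y)$, with $X$ standardized as above, that satisfy (1), (2), $\tau^2\le\tau_0^2$ and $\sigma^2\le\sigma_0^2$. An *estimator* is any function of the data. It may depend on $\tau_0^2,\sigma_0^2,\eta$, but not on the unknown member of $\mathcal P$.

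### 2.2 The naive and oracle estimators

Put $W_i=X_iY_i$ and $H_i=X_iX_i^T-I$. Write $\operatorname{Av}$ for the average over ordered tuples of distinct indices in $\{1,\dots,n\}$. The naive and oracle estimators of LAG are

$$\hat\tau^2=\operatorname{Av}W_{i_1}^TW_{i_2},\qquad T_{oracle}=\hat\tau^2-2\operatorname{Av}\beta^TH_i\beta .$$

Proposition 1 below shows that, uniformly over $\mathcal P$,

$$n\operatorname{Var}(T_{oracle})=V_{oracle}+o(1),\qquad V_{oracle}=4\tau^2\sigma^2+2\gamma\sigma_Y^4 .$$

Thus the oracle is unaffected by kurtosis to first order.

Let $q$ be the unique solution in $(0,\min\{1,1/\gamma\})$ of

$$\gamma q\,\sigma^2=\tau^2(1-q)(1-\gamma q), \tag{3}$$

and define

$$V_0=\frac{2\tau^4}{\gamma}\Big(\frac1{q^2}-1\Big)=V_{oracle}-2\gamma q^2\tau^4,\qquad \Delta_\eta=\frac{8\eta(1-q)^2\tau^4}{2+\eta q^2}. \tag{4}$$

The two expressions for $V_0$ are shown to agree at the start of the Appendix. The term $V_0$ is the variance to which the Gaussian likelihood theory of Dicker and Erdogdu (2016) leads. The new term is $\Delta_\eta$. Unless stated otherwise, $q$, $V_0$, $\Delta_\eta$ and $V_{oracle}$ are evaluated at $(\tau_0^2,\sigma_0^2)$.

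## 3 The Lower Bound

### 3.1 A hidden direction

The difficult laws are Gaussian except in the direction $u=\beta/\|\beta\|$. Distributions with one hidden non-Gaussian direction appear in Blanchard et al. (2006), and Diakonikolas et al. (2017) use them for computational lower bounds.

**Definition 1.** For $\delta>0$, let $\mathcal H_\delta$ be the set of laws in model (1) for which

$$X=Zu+(I-uu^T)g,$$

where $g\sim N(0,I)$, $\epsilon\sim N(0,\sigma^2)$ and $Z$ are independent, $Z$ is a symmetric mixture of three normal laws with $EZ^2=1$, and

$$|\tau^2-\tau_0^2|\le\delta,\qquad|\sigma^2-\sigma_0^2|\le\delta,\qquad|EZ^4-3-\eta|\le\delta .$$

In the mixtures that we use, a small fraction of the observations has large $|Z|$. The other observations are Gaussian, with variance slightly below one along $u$. The size of this deficit is unknown, and counting the large observations determines it only up to a variance of about $\eta/(n+N)$. So the covariance of the population is known, while that of the bulk of the sample is uncertain in the direction of $\beta$.

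### 3.2 The bound

**Theorem 1.** *For all $\tau_0^2,\sigma_0^2,\eta,\delta>0$ and every sequence of estimators $\tilde\tau^2$ based on the $n$ labeled and $N$ unlabeled observations,*

$$\liminf_{n\to\infty}\ n\sup_{\mathcal H_\delta}E(\tilde\tau^2-\tau^2)^2\ \ge\ V_0+\frac{\Delta_\eta}{1+\nu}. \tag{5}$$

*The same bound holds with $\mathcal P$ in place of $\mathcal H_\delta$.*

The estimator need not be unbiased. All covariate laws in $\mathcal H_\delta$ are symmetric, so knowing the third moments would not help.

Call an estimator *rotation-invariant* if it is unchanged when all covariate vectors are multiplied by one orthogonal matrix. Examples are the naive estimator, Dicker's estimator, EigenPrism and the random-effects likelihood estimator. Rotating $u$ to the first coordinate vector $e_1$ does not change the risk of such an estimator. This familiar argument (see Warmuth et al., 2024) gives the following.

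**Corollary 1.** *For rotation-invariant estimators, (5) holds with the supremum restricted to the laws in $\mathcal H_\delta$ with $u=e_1$. Under these laws the coordinates of $X$ are independent.*

## 4 Proposed Estimator

In this section and the next, $N=0$.

### 4.1 Chains of zero-estimators

For $k\ge0$, let

$$U_k=\operatorname{Av}\,W_{i_0}^TH_{i_1}\cdots H_{i_k}W_{i_{k+1}} .$$

Statistics of this form arise as higher-order influence functions (Robins et al., 2008), and Kong and Valiant (2018) use related chains. In those works they remove bias. Here $U_0=\hat\tau^2$ is already unbiased, and $U_1,U_2,\dots$ are zero-estimators.

For $c=(c_0,\dots,c_K)$ with $c_0=1$, define the unbiased estimator $T_c=\sum_{k=0}^Kc_kU_k$. Set $c_k=0$ for all other integers $k$, and put

$$a_r=c_r+2c_{r-1}+c_{r-2},\qquad b_r=c_{r-1}+c_{r-2}.$$

**Proposition 1.** *For fixed $K$, uniformly over $\mathcal P$ and over bounded $c$,*

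$$\begin{aligned}n\operatorname{Var}(T_c)={}&(c_1+2)^2\operatorname{Var}\{(\beta^TX)^2\}+4\tau^2\sigma^2\\&+2\sum_{r\ge2}\gamma^{r-1}\big(a_r^2\tau^4+2b_r^2\tau^2\sigma^2+c_{r-2}^2\sigma^4\big)+o(1).\end{aligned} \tag{6}$$

*For $T_{oracle}$, the formula holds with $K=0$ and with the first term deleted.*

**Remark 1.** The plug-in estimator $T$ of LAG is $U_0-2U_1$. By (6), its scaled variance tends to $V_{oracle}+16\gamma\tau^4+8\gamma^2\sigma_Y^4$ at the true parameters. The middle term comes from the second-order Hoeffding component and is missing from their Proposition 3. It strengthens their conclusion that direct plug-in is costly.

### 4.2 The optimal coefficients

Define

$$c_k^*=(k+1)(-q)^k+d^*k(-q)^{k-1},\qquad d^*=-\frac{2\eta q^2(1-q)}{2+\eta q^2}. \tag{7}$$

**Theorem 2.** *For $N=0$ and all $\tau_0^2,\sigma_0^2,\eta>0$,*

$$\lim_{n\to\infty}\ n\,\inf_{\tilde\tau^2}\ \sup_{\mathcal P}E(\tilde\tau^2-\tau^2)^2=V_0+\Delta_\eta .$$

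*The limit is attained by the unbiased estimator $\sum_{k=0}^{K_n}c_k^*U_k$ when $K_n\to\infty$ sufficiently slowly.*

**Remark 2.** The coefficients can be adapted to the true signal and noise levels. Suppose that $(\tau^2,\sigma^2)$ lies in a compact rectangle in $(0,\infty)^2$ and that $E\epsilon^4$ is bounded. Compute the naive estimates of both levels from $\lceil n^{3/4}\rceil$ held-out observations, project them onto the rectangle, and use them in (3) and (7). These pilot estimates have mean squared error $O(n^{-3/4}+p/n^{3/2})=o(1)$. Conditionally on them, Proposition 1 applies to the other observations. By continuity, for slowly growing $K_n$ the resulting unbiased estimator has scaled variance at most $V_0+\Delta_\eta+o(1)$, evaluated at the true $(\tau^2,\sigma^2)$.

### 4.3 The cost of estimation

Comparing Theorems 1 and 2 with (4) answers the question of LAG for this class of estimators.

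**Corollary 2.** *For $N=0$, the limiting scaled minimax risk over $\mathcal P$ is at most $V_{oracle}$ if and only if*

$$\eta\le\eta_c:=\frac{2\gamma q^2}{4(1-q)^2-\gamma q^4},$$

*where $\eta_c=\infty$ if the denominator is not positive. For general $\nu$, a necessary condition is $1+\nu\ge\Delta_\eta/(2\gamma q^2\tau_0^4)$.*

**Example 1.** Take the running example of LAG, with $p=n$ and $\tau_0^2=\sigma_0^2=1$. Then $q=(3-\sqrt5)/2$ and $\eta_c\approx0.194$. The table gives the limit of $n$ times the maximal risk over $\mathcal P$, computed from (4) and (6).

| $\eta$ | Naive | Plug-in $T$ | Minimax | Oracle |
|---|---|---|---|---|
| $\to0$ | 20 | 60 | 11.71 | 12 |
| 1 | 24 | 60 | 13.13 | 12 |
| 3 | 32 | 60 | 15.47 | 12 |
| 6 | 44 | 60 | 18.08 | 12 |
| $\to\infty$ | $\infty$ | 60 | 32.65 | 12 |

For $\eta=6$, the constant 44 can be reduced to 18.08 and no further. Reaching 12 requires more than $20n$ unlabeled observations in addition to the exact covariance.

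Now hold $(\tau^2,\sigma^2)=(\tau_0^2,\sigma_0^2)$ fixed and let $\gamma\to\infty$. By (3), $\gamma q\to\tau^2/\sigma_Y^2$. Hence $\eta_c\sim\tau^4/(2\gamma\sigma_Y^4)$, so any fixed $\eta>0$ eventually puts the oracle out of reach. Moreover,

$$\lim_{\eta\to\infty}(V_0+\Delta_\eta)-V_{oracle}=\frac{8(1-q)^2\tau^4}{q^2}-2\gamma q^2\tau^4\ \sim\ 8\gamma^2\sigma_Y^4 .$$

After division by $n$, this is the term $8p^2\sigma_Y^4/n^3$ of LAG. In this iterated limit their plug-in estimator is minimax to first order, and the minimax risk is about $4\gamma$ times the oracle variance.

## 5 Generalization to the Noise Level

The same laws and statistics determine the constant for $\sigma^2$.

**Theorem 3.** *Let $N=0$, and let $\mathcal P'$ consist of the laws in $\mathcal P$ with $E\epsilon^4\le3\sigma^4$. Then*

$$\lim_{n\to\infty}n\inf_{\tilde\sigma^2}\sup_{\mathcal P'}E(\tilde\sigma^2-\sigma^2)^2=2\sigma_0^4+2\tau_0^4(1-q)^2\Big\{\frac1{\gamma q^2}-1+\frac{\eta(1-q)^2}{2+\eta q^2}\Big\}.$$

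*The limit is attained by $n^{-1}\sum_iY_i^2-T_c$, where $K=K_n\to\infty$ sufficiently slowly and $c$ is given by (7) with $d^*$ replaced by $q^2-\eta q^2(1-q)^2/(2+\eta q^2)$.*

**Example 2** (Example 1 continued). For $\eta=6$, the naive estimator $n^{-1}\sum_iY_i^2-\hat\tau^2$ has limiting scaled maximal risk 18. The minimax value is 7.08.

## 6 Discussion

LAG showed that sample moments of order above two cannot improve their oracle. For feasible estimators, higher moments matter. On $\mathcal H_\delta$ with $\delta<\eta$, the fourth cumulant tensor $(EZ^4-3)u^{\otimes4}$ reveals $\pm u$ and reduces the problem to a regression on one covariate. Without this information, Theorem 1 applies.

We have not determined the exact constant for $\nu>0$, and we do not claim that (5) is sharp there. Nor do we determine the constant for each fully known covariate law. Condition (2) excludes designs such as nondegenerate scale mixtures of Gaussians in growing dimension, for which a different formula should be expected.

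## References

Bai, Z. and J. W. Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices* (2nd ed.). Springer.

Blanchard, G., M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller (2006). In search of non-Gaussian components of a high-dimensional distribution. *Journal of Machine Learning Research* 7.

Cai, T. and Z. Guo (2020). Semisupervised inference for explained variance in high dimensional linear regression and its applications. *Journal of the Royal Statistical Society, Series B* 82.

Diakonikolas, I., D. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

Dicker, L. H. and M. A. Erdogdu (2016). Maximum likelihood for variance estimation in high-dimensional linear models. *AISTATS*.

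Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hu, X. and X. Li (2022). Misspecification analysis of high-dimensional random effects models for estimation of signal-to-noise ratios. arXiv:2202.06400.

Janson, L., R. F. Barber, and E. Candès (2017). EigenPrism: inference for high dimensional signal-to-noise ratios. *Journal of the Royal Statistical Society, Series B* 79.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS* 31.

Livne, I., D. Azriel, and Y. Goldberg (2021). Improved estimators for semi-supervised high-dimensional regression model. arXiv preprint.

Livne, I., D. Azriel, and Y. Goldberg (2022). A zero-estimator approach for estimating the signal level in a high-dimensional model-free setting. arXiv preprint.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

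Song, Y., X. Lin, and P. Sur (2024). HEDE: Heritability estimation in high dimensions by ensembling debiased estimators. arXiv:2406.11184.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Warmuth, M. K., W. Kotłowski, M. Jones, and E. Amid (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.

## 7 Appendix

After rescaling $Y$, we may assume $\tau_0^2=1$. For matrices, $\|\cdot\|$ is the operator norm. Put $s=(1-q)/(\gamma q)$. By (3) and the first expression for $V_0$ in (4),

$$1/q=1+\gamma s,\qquad\sigma_0^2=s-(1-q),\qquad V_0=4s+2\gamma s^2 . \tag{8}$$

Hence $V_{oracle}=4(s-1+q)+2\gamma(s+q)^2=V_0+2\gamma q^2$, as stated in (4). Note also that $\gamma q^2<1$.

Besides standard Gaussian and matrix inequalities, we use two published results.

*Marchenko–Pastur law* (Bai and Silverstein, 2010, Chapter 3). Let $A$ be an $n\times p$ standard Gaussian matrix. The empirical spectral law of $AA^T/p$ converges almost surely to a compactly supported law $F$ with mean 1 and variance $1/\gamma$. For $z>0$, the number $s(z)=\{\int(z+x)^{-1}dF(x)\}^{-1}$ is the unique positive solution of

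$$s(z)=z+\frac{\gamma s(z)}{1+\gamma s(z)}. \tag{9}$$

*Van Trees inequality* (Gill and Levit, 1995). Let $t$ range over a cube, and let a dot denote differentiation in a fixed direction $h$. Suppose that the data have a positive density that is $C^1$ in $t$, with centered score and Fisher information $I_t(h)$ in direction $h$. Let the prior density $f$ be $C^1$, vanish on the boundary, and have finite information $I_f(h)$. Then, for every $C^1$ function $\mu$ and every bounded estimator $\tilde\mu$,

$$E\{\tilde\mu-\mu(t)\}^2\ge\frac{(E\dot\mu)^2}{EI_t(h)+I_f(h)}. \tag{10}$$

### Proof of Theorem 1

**Step 1: the prior.** Fix a small $\omega>0$, and put $L^2=\eta/\omega$ and $m=n+N$. The hyperparameter $t=(\sigma^2,\lambda,\theta)$ ranges over the cube with center $(\sigma_0^2,1,\omega)$ and half-width $\omega^2$. Its prior $f$ is a product of squared-cosine densities and does not depend on $n$.

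Fix a direction $h=(h_\sigma,h_\lambda,h_\theta)$ that depends on neither $n$ nor $\omega$. Unless indicated, constants do not depend on $n$, $\omega$ or $t$. We write $a\approx b$ if $|a-b|\le C\omega+o(1)$ as $n\to\infty$, uniformly in $t$.

Given $t$, draw $\beta$ from the density proportional to

$$(1+\theta\|\beta\|^2)^{-m/2}\exp(-p\lambda\|\beta\|^2/2). \tag{11}$$

Given $(t,\beta)$, the noise is $N(0,\sigma^2)$ and the covariate law is

$$(1-\pi)N\big(0,(I+\theta\beta\beta^T)^{-1}\big)+\tfrac\pi2N(L\beta,I)+\tfrac\pi2N(-L\beta,I),\qquad\frac{\pi}{1-\pi}=\frac{\theta}{L^2(1+\theta\tau^2)}, \tag{12}$$

where $\tau^2=\|\beta\|^2$. This law has the form in Definition 1, and

$$EZ^2=\frac{1-\pi}{1+\theta\tau^2}+\pi(1+L^2\tau^2)=1 .$$

For $\tau^2\le2$,

$$EZ^4=\frac{3(1-\pi)}{(1+\theta\tau^2)^2}+\pi(3+6L^2\tau^2+L^4\tau^4)=3+\eta\tau^4+O(\omega).$$

Thus there is a $\delta'>0$ such that, for all small $\omega$, the law belongs to $\mathcal H_\delta$ whenever $|\tau^2-1|\le\delta'$.

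**Step 2: an enlarged experiment.** Given $(t,\beta)$, generate two independent objects.

- The *core* is $(G,y)$. The matrix $G$ is $m\times p$ with i.i.d. rows from the first component of (12). Its first $n$ rows form $G_1$, and $y\mid G\sim N(G_1\beta,\sigma^2I_n)$.
- The *records* are $m$ independent items. Item $i$ contains $J_i\sim\mathrm{Bernoulli}(\pi)$. If $J_i=1$, it also contains a uniform sign $\varsigma_i$, a vector $x_i\sim N(\varsigma_iL\beta,I)$ and a response $y_i'\sim N(\beta^Tx_i,\sigma^2)$.

Replace row $i$ of the core by $(x_i,y_i')$ whenever $J_i=1$, and keep only the first $n$ responses. This gives a sample from the model. Every estimator is therefore a function of the core and the records.

Put $S=G^TG/p$ and $Q=(\lambda I+\theta S)^{-1}$. The first factor of (11) cancels the normalizing factor in the density of $G$ given $\beta$. The joint density of $(\beta,G)$ is thus proportional to

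$$\exp\{-\tfrac12\|G\|_F^2-\tfrac p2\beta^TQ^{-1}\beta\}.$$

Consequently $G$ has density proportional to $e^{-\|G\|_F^2/2}(\det Q)^{1/2}$, and

$$\beta\mid G\sim N(0,Q/p),\qquad y\mid G\sim N(0,\Omega),\qquad\Omega=\sigma^2I+G_1QG_1^T/p . \tag{13}$$

The law of $\beta$ given the core is also Gaussian. With $\Lambda=Q^{-1}+G_1^TG_1/(p\sigma^2)$, we can write

$$\beta=\beta_t(G,y,\zeta):=\Lambda^{-1}\frac{G_1^Ty}{p\sigma^2}+\Lambda^{-1/2}\frac{\zeta}{\sqrt p}, \tag{14}$$

where $\zeta\sim N(0,I_p)$ is independent of the core under every $t$.

The enlarged experiment observes $(G,y,\zeta)$ and the records. Its only parameter is $t$, and its density is positive and smooth in $t$. Its information $I_t(h)$ is the sum of the informations in $G$, in $y$ given $G$, and in the records given $(G,y,\zeta)$.

**Step 3: the matrix $G$ and the moments of $\tau^2$.** We can write $G=G^0(I-\rho uu^T)$, where $G^0$ is standard Gaussian and $\rho=1-(1+\theta\tau^2)^{-1/2}\in[0,1)$. Let $S^0=(G^0)^TG^0/p$. Then $G-G^0$ has rank at most one, $\|S\|\le\|S^0\|$, and every moment of $\|S^0\|$ is bounded. Also $\|Q\|\le2$ and $\|Q-I\|\le C\omega(1+\|S\|)$.

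For any smooth $\varphi$ on $[0,\infty)$ with $|\varphi'|\le C$,

$$\operatorname{Var}_t\{\operatorname{tr}\varphi(S)\}=O(1). \tag{15}$$

Indeed, the Gaussian Poincaré inequality bounds $\operatorname{Var}\{\operatorname{tr}\varphi(S^0)\}$ by $4C^2E\|G^0\|_F^2/p^2=O(1)$. By Lidskii's inequality, $|\operatorname{tr}\varphi(S)-\operatorname{tr}\varphi(S^0)|$ is at most $C$ times the nuclear norm of $S-S^0$, and that norm is at most $2\|S^0\|$.

The score of $G$ is the centered version of $-\frac12\operatorname{tr}\{(h_\lambda I+h_\theta S)Q\}$. By (15), the information in $G$ is $O(1)$.

Let $\mu(t)=E_t\tau^2=E_t\operatorname{tr}Q/p=1+O(\omega)$. The derivative $\dot\mu$ is $E_t\operatorname{tr}\dot Q/p$ plus the covariance of $\operatorname{tr}Q/p$ with the score of $G$. This covariance is $O(1/p)$ by (15). Since $\dot Q=-Q(h_\lambda I+h_\theta S)Q$,

$$\dot\mu\approx-h_\lambda-h_\theta\frac{1+\nu}\gamma=-h'-\frac{h_\theta}\gamma,\qquad\text{where }h':=h_\lambda+\frac{\nu h_\theta}\gamma. \tag{16}$$

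Given $G$, the Gaussian quadratic form $\tau^2$ has variance $2\operatorname{tr}Q^2/p^2$ and fourth central moment $O(p^{-2})$. Its conditional mean $\operatorname{tr}Q/p$ is bounded and has variance $O(p^{-2})$. Therefore

$$n\operatorname{Var}_t(\tau^2)\approx2/\gamma,\qquad E_t\{\tau^2-\mu(t)\}^4=O(n^{-2}). \tag{17}$$

**Step 4: the information in the records.** In (14) we have $\Lambda\succeq I/2$ and $\|\dot\Lambda\|\le C(1+\|S\|)$. The derivatives of $\Lambda^{-1}$ and $\Lambda^{-1/2}$ have norm at most $C\|\dot\Lambda\|$. For the latter, use that $\Lambda^{-1/2}$ is a constant multiple of $\int_0^\infty(\Lambda+zI)^{-1}z^{-1/2}dz$. Hence, differentiating with $(G,y,\zeta)$ fixed,

$$\|\beta\|+\|\dot\beta\|\le C(1+\|S\|)^{3/2}\,\frac{\|y\|+\|\zeta\|}{\sqrt p}.$$

By (13), every moment of the right side is bounded.

Let $\ell=\log\{\pi/(1-\pi)\}$. The conditional information in one record is

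$$\pi(1-\pi)\dot\ell^2+\pi\Big\{L^2\|\dot\beta\|^2+\frac{\|\dot\beta\|^2+L^2(\beta^T\dot\beta)^2}{\sigma^2}+\frac{h_\sigma^2}{2\sigma^4}\Big\},\qquad\dot\ell=\frac{h_\theta}\theta-\frac{h_\theta\tau^2+2\theta\beta^T\dot\beta}{1+\theta\tau^2}.$$

Now use $\pi\le\theta/L^2$. The second summand has expectation $O(\omega)$. The first has expectation at most $h_\theta^2/(\theta L^2)+O(L^{-2})=h_\theta^2/\eta+O(\omega)$. The records therefore contribute at most

$$m\{h_\theta^2/\eta+O(\omega)\}. \tag{18}$$

**Step 5: the information in $y$.** We first record some integrals. By (8) and (9), $s(\sigma_0^2)=s$, and differentiating (9) gives $s'(\sigma_0^2)=1/(1-\gamma q^2)$. Put $w(x)=s/(\sigma_0^2+x)$. For $x\sim F$ it follows that

$$Ew=1,\quad v:=\operatorname{Var}(w)=\frac{\gamma q^2}{1-\gamma q^2},\quad\operatorname{Cov}(x,w)=-q,\quad E\frac{x}{\sigma_0^2+x}=\gamma q. \tag{19}$$

The information in $y$ given $G$ is $\frac12E_t\operatorname{tr}\{(\Omega^{-1}\dot\Omega)^2\}$, where

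$$\dot\Omega=h_\sigma I-G_1Q(h_\lambda I+h_\theta S)QG_1^T/p .$$

All matrices here have norms bounded by polynomials in $\|S^0\|$, because $\Omega\succeq\sigma^2I$. Replacing $Q$ by $I$ and $\sigma^2$ by $\sigma_0^2$ changes the expected trace by $O(n\omega)$. Replacing $G$ by $G^0$ is then a perturbation of bounded rank, and changes it by $O(1)$. We may thus compute with $G$ standard Gaussian.

Let $G_2$ consist of the last $N$ rows, and put $B=G_1G_1^T/p$ and $D=(G_2^TG_2-NI)/p$. After the replacements,

$$\Omega=\sigma_0^2I+B,\qquad\dot\Omega=h_\sigma I-(h_\lambda+h_\theta N/p)B-h_\theta B^2-h_\theta G_1DG_1^T/p .$$

The matrix $D$ is centered and independent of $G_1$, so the terms linear in $D$ have mean zero. For $M=G_1^T\Omega^{-1}G_1/p$,

$$E\{\operatorname{tr}(DMDM)\mid G_1\}=\frac N{p^2}\{(\operatorname{tr}M)^2+\operatorname{tr}M^2\}.$$

Here $0\preceq M\preceq I$, and $\operatorname{tr}M/n\to\gamma q$ by (19). The expectation of this expression is therefore $n\{\nu q^2+o(1)\}$.

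The terms without $D$ are functions of $B$. Their normalized traces converge in mean, since $\|B\|$ has bounded moments. Adding (18) and the information in $G$, we obtain $I_t(h)/n\le I_*(h)+C\omega+o(1)$, where

$$I_*(h)=\frac12\int\phi_h^2\,dF+\Big(\frac{\nu q^2}2+\frac{1+\nu}\eta\Big)h_\theta^2,\qquad\phi_h(x)=\frac{h_\sigma-h'x-h_\theta x^2}{\sigma_0^2+x}.$$

**Step 6: the least favorable direction.** The map $h\mapsto\phi_h$ is a linear bijection onto the span of $1,x,w$. By (19), the functions

$$1,\qquad w-1,\qquad x-1+\frac qv(w-1)$$

are orthogonal in $L^2(F)$, with squared norms $1$, $v$ and $1/\gamma-q^2/v=q^2$. Let $\alpha_0,\alpha_1,\alpha_2$ be the coordinates of $\phi_h$ in this basis. Multiply by $\sigma_0^2+x$ and compare powers of $x$, using (8) and $q/v=s+1/\gamma-q$. This gives $h_\theta=-\alpha_2$ and

$$\begin{aligned}-h'-h_\theta/\gamma&=\alpha_0-\alpha_1-2(1-q)\alpha_2,\\h_\sigma&=\sigma_0^2\alpha_0+(1-q)\alpha_1+(1-q)^2\alpha_2,\\I_*(h)&=\tfrac12\alpha_0^2+\tfrac v2\alpha_1^2+(1+\nu)\big(\tfrac{q^2}2+\tfrac1\eta\big)\alpha_2^2 .\end{aligned} \tag{20}$$

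By the equality case of the Cauchy–Schwarz inequality, we can choose $h$ so that

$$\frac{(h'+h_\theta/\gamma)^2}{I_*(h)}=2+\frac2v+\frac{4(1-q)^2}{(1+\nu)(q^2/2+1/\eta)}=\frac2{\gamma q^2}+\frac{\Delta_\eta}{1+\nu}. \tag{21}$$

**Step 7: from $\mu(t)$ to $\tau^2$.** Projecting $\tilde\tau^2$ onto $[1-\delta,1+\delta]$ does not increase its risk on $\mathcal H_\delta$, so assume this has been done. Let $R_n$ be its maximal risk there. Pass to a subsequence along which $nR_n$ tends to its lower limit, which we may assume finite.

Put $e=\tilde\tau^2-\tau^2$ and $e'=\tau^2-\mu(t)$, and let expectations include the prior. For small $\omega$, (17) shows that the event $|\tau^2-1|>\delta'$ contributes $O(n^{-2})$ to $Ee^2$. By Step 1,

$$Ee^2\le R_n+O(n^{-2}). \tag{22}$$

Applying (10) to the enlarged experiment, with (16) and (21), gives

$$nE(e+e')^2\ge\frac2{\gamma q^2}+\frac{\Delta_\eta}{1+\nu}-C\omega-o(1). \tag{23}$$

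It remains to control $E(ee')$. The derivative in $\lambda$ of the logarithm of the normalized density (11) is $-pe'/2$. Given $(\beta,\sigma^2,\theta)$, the law of $e$ does not depend on $\lambda$. Integration by parts in $\lambda$ therefore yields

$$E(ee')=\frac2pE\{e\,\partial_\lambda\log f(t)\},\qquad|E(ee')|\le\frac{C_\omega}p(Ee^2)^{1/2}=o(1/n),$$

where $C_\omega$ depends on $\omega$ but not on $n$. Now use $Ee^2=E(e+e')^2-Ee'^2-2E(ee')$ with (17), (22) and (23):

$$\liminf_n nR_n\ge\frac2{\gamma q^2}-\frac2\gamma+\frac{\Delta_\eta}{1+\nu}-C\omega .$$

Letting $\omega\to0$ proves (5).

Finally, each covariate law in Definition 1 is a rotation of a law with independent coordinates. For small $\delta$, the family $\mathcal H_\delta$ centered at $(\tau_0^2-\delta,\sigma_0^2-\delta,\eta-\delta)$ is thus contained in $\mathcal P$. Apply (5) at this center and let $\delta\to0$. ∎

### Proof of Proposition 1

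**Step 1: decomposition.** Put $\chi_i=H_i\beta$ and $\xi_i=X_i\epsilon_i$, so that $W_i=\beta+\chi_i+\xi_i$. Expanding both ends of each chain gives $T_c-\tau^2=\sum_{r=1}^{K+2}\operatorname{Av}\psi_r$, where

$$\psi_1(1)=(c_1+2)\beta^TH_1\beta+2\beta^T\xi_1 .$$

For $r\ge2$, with $P=H_2\cdots H_{r-1}$ and $P=I$ when $r=2$,

$$\psi_r(1,\dots,r)=a_r\,\chi_1^TP\chi_r+b_r(\chi_1^TP\xi_r+\xi_1^TP\chi_r)+c_{r-2}\,\xi_1^TP\xi_r . \tag{24}$$

Each kernel has mean zero in each argument when the others are fixed. Hence different orders are uncorrelated, and

$$\operatorname{Var}(\operatorname{Av}\psi_r)=\frac{(n-r)!}{n!}\sum_{\varpi}E\{\psi_r(1,\dots,r)\,\psi_r(\varpi(1),\dots,\varpi(r))\}, \tag{25}$$

where the sum is over permutations of $\{1,\dots,r\}$.

The variance of $\psi_1$ is the first line of (6). The oracle correction removes exactly the term $2\beta^TH_1\beta$ from the kernel $\psi_1$ of $U_0$. It remains to treat $r\ge2$.

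**Step 2: the identity and the reversal.** Each of these two permutations contributes $E\psi_r^2$ to (25). Since $E\chi\xi^T=0$, the four products in (24) are uncorrelated.

For symmetric $M$, define

$$\Phi(M)=E(HMH)=\operatorname{tr}(M)I-M+E\{\operatorname{tr}(HM)H\}.$$

By (2) and the Cauchy–Schwarz inequality, $\|\Phi(M)-\operatorname{tr}(M)I\|_F\le(3+\eta)\|M\|_F$.

Write $M\simeq aI$ if $a$ and $\|M-aI\|_F$ are bounded. Then $M\simeq aI$ implies $\operatorname{tr}M=ap+O(\sqrt p)$ and $\Phi(M)/p\simeq aI$. Moreover,

$$E\chi\chi^T=\Phi(\beta\beta^T)\simeq\tau^2I,\qquad E\xi\xi^T=\sigma^2I .$$

Integrating out the observations one at a time gives

$$E(\chi_1^TP\xi_r)^2=\operatorname{tr}\{E(\chi\chi^T)\,\Phi^{r-2}(E\xi\xi^T)\}=\tau^2\sigma^2p^{r-1}+O(p^{r-3/2}).$$

The same calculation applies to the other three products. Thus

$$E\psi_r^2=p^{r-1}(a_r^2\tau^4+2b_r^2\tau^2\sigma^2+c_{r-2}^2\sigma^4)+O(p^{r-3/2}).$$

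**Step 3: the other permutations.** We show that each contributes $O(p^{r-3/2})$. Choose one product from each of the two kernels in (25). In coordinates, their product is a sum with one index for each edge of the two paths $1,2,\dots,r$ and $\varpi(1),\dots,\varpi(r)$. Orient every edge from its smaller to its larger label.

Suppose that vertex $i$ has $k_i$ incoming and $l_i$ outgoing edges in the first path. Arrange its factor ($\chi_i$, $\xi_i$ or $H_i$) as a $p^{l_i}\times p^{k_i}$ matrix $A_i$, with rows indexed by the outgoing edges. Define $k_i'$, $l_i'$ and $A_i'$ in the same way for the second path.

By independence, the expectation is a contraction of the matrices $E(A_i\otimes A_i')$. Performing it in the order $i=1,\dots,r$ expresses it as a product of $r$ matrices. The $i$th is $E(A_i\otimes A_i')\otimes I$ up to reordering of rows and columns, where the identity acts on the edges that pass over $i$. The expectation is therefore at most $\prod_i\|E(A_i\otimes A_i')\|$ in absolute value.

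By (1) and (2), each of $\chi$, $\xi$ and $H$, viewed as a vector, has a second-moment matrix of bounded norm. Summing over the columns, or over the rows, gives

$$\|EA_iA_i^T\|\le Cp^{k_i},\qquad\|EA_i^TA_i\|\le Cp^{l_i},$$

and likewise for $A_i'$. Write $A_i\otimes A_i'=(A_i\otimes I)(I\otimes A_i')$. The Cauchy–Schwarz inequality gives

$$\|E(A_i\otimes A_i')\|\le\|EA_iA_i^T\|^{1/2}\,\|E(A_i')^TA_i'\|^{1/2}.$$

Exchanging the two factors gives a second bound, so

$$\|E(A_i\otimes A_i')\|\le Cp^{\min\{k_i+l_i',\,k_i'+l_i\}/2}.$$

Both $\sum_i(k_i+l_i')$ and $\sum_i(k_i'+l_i)$ equal $2(r-1)$. The product of the norms is thus $O(p^{r-3/2})$ unless $l_i'-k_i'=l_i-k_i$ for every $i$.

In that exceptional case, $l_i'-k_i'$ equals $1$ at $i=1$, equals $-1$ at $i=r$, and vanishes elsewhere. The second path then has endpoints $1$ and $r$, and every other vertex has one smaller and one larger neighbor. So the path is monotone, and $\varpi$ is the identity or the reversal.

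Substituting Steps 2 and 3 into (25) proves (6). All constants depend only on $K$, $\eta$, $\tau_0^2$, $\sigma_0^2$ and the bound on $c$. ∎

### Proof of Theorem 2

The lower bound is Theorem 1. For the upper bound, (2) gives $\operatorname{Var}\{(\beta^TX)^2\}\le(2+\eta)\tau^4$. After this substitution, (6) is increasing in $\tau^2$ and $\sigma^2$. Hence $\limsup_n n\sup_{\mathcal P}\operatorname{Var}(T_c)\le\mathcal V(c)+\eta(c_1+2)^2$, where

$$\mathcal V(c)=2\sum_{r\ge1}\gamma^{r-1}(a_r^2+2\sigma_0^2b_r^2+\sigma_0^4c_{r-2}^2).$$

Let $c(z)=\sum_kc_kz^k$. The sequences $a_r$, $b_r$ and $c_{r-2}$ have generating functions $(1+z)^2c(z)$, $z(1+z)c(z)$ and $z^2c(z)$. Write $\langle\cdot\rangle$ for the average over the circle $|z|=\sqrt\gamma$. On this circle, (3) gives $|1+z|^2+\gamma\sigma_0^2=|1+qz|^2/q$. By Parseval's identity, after subtracting the term $r=0$,

$$\mathcal V(c)=\frac2\gamma\Big\langle|c(z)|^2\big(|1+z|^2+\gamma\sigma_0^2\big)^2\Big\rangle-\frac2\gamma=\frac2{\gamma q^2}\Big\langle\big|(1+qz)^2c(z)\big|^2\Big\rangle-\frac2\gamma .$$

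Take $c(z)=(1+dz)/(1+qz)^2$, whose coefficients are those of (7) with $d$ in place of $d^*$. Then

$$\mathcal V(c)=V_0+2d^2/q^2,\qquad c_1=d-2q . \tag{26}$$

Since $\gamma q^2<1$, the series converges uniformly on the circle. The values of $\mathcal V$ at its truncations therefore converge to (26).

The function $2d^2/q^2+\eta\{d+2(1-q)\}^2$ is minimized at $d=d^*$, where it equals $\Delta_\eta$. Let $n\to\infty$ and then $K\to\infty$. A diagonal argument supplies the sequence $K_n$. ∎

### Proof of Theorem 3

For the lower bound, use the construction in the proof of Theorem 1 with $\nu=0$. Its noise is Gaussian, so $E\epsilon^4=3\sigma^4$. Project the estimator onto $[\sigma_0^2-\delta,\sigma_0^2+\delta]$ and apply (10) with target $\sigma^2$, whose derivative is $h_\sigma$. By (20),

$$\max_{h\ne0}\frac{h_\sigma^2}{I_*(h)}=2\sigma_0^4+\frac{2(1-q)^2}v+\frac{(1-q)^4}{q^2/2+1/\eta}.$$

This is the stated constant, because $1/v=1/(\gamma q^2)-1$. By (17), laws outside $\mathcal H_\delta$ contribute $O(n^{-2})$ to the Bayes risk. Let $n\to\infty$ and then $\omega\to0$, and move the center inside $\mathcal P'$ as at the end of that proof.

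For the upper bound, the estimator $n^{-1}\sum_iY_i^2-T_c$ is unbiased. Its kernels of order $r\ge2$ are $-\psi_r$, and its first-order kernel is $(\epsilon^2-\sigma^2)-(c_1+1)\beta^TH\beta$. The two parts of the latter are uncorrelated by (1). Its variance is thus at most $2\sigma^4+(2+\eta)(c_1+1)^2\tau^4$. The limiting scaled maximal risk is therefore at most

$$\mathcal V(c)-2(c_1+2)^2-4\sigma_0^2+2\sigma_0^4+(2+\eta)(c_1+1)^2 .$$

Insert (26) and (8), and write $d=q^2+d'$. The expression becomes

$$2\sigma_0^4+2\gamma s^2-2(1-q)^2+2d'^2/q^2+\eta\{d'+(1-q)^2\}^2 .$$

At $d'=-\eta q^2(1-q)^2/(2+\eta q^2)$, the last two terms sum to $2\eta(1-q)^4/(2+\eta q^2)$. Since $\gamma s^2=(1-q)^2/(\gamma q^2)$, this matches the lower bound. Truncating the series as in the proof of Theorem 2 completes the proof. ∎
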